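# When Every Positive Spacey Random Walk Converges: the 3×3×3 Case and the Power Method Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spacey random walk is a reinforced stochastic process whose limiting distribution, when it exists, is a $z$ eigenvector of a transition hypermatrix. Benson, Gleich, and Lim analyzed its dynamics on two states. They also conjectured that the dynamics converge whenever the tensor power method does. For hypermatrices with positive entries, we determine exactly which sizes guarantee convergence, and we decide the conjecture for every size. Every positive $3\times3\times3$ walk converges almost surely, with no contraction or uniqueness assumption. With four or more states, or with three states and order at least four, the conjecture is false. In each such size there is a positive hypermatrix whose power method converges geometrically from every starting point and whose walk almost surely has no limit. Finally, for hypermatrices that are symmetric in their history indices, we prove a version of the conjecture in which the power method is applied to convex sets.

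## 1. Spacey random walks, the power method, and convergence

For a Markov chain with a positive transition matrix, two procedures find the stationary distribution. One can run the chain and count visits, or one can multiply a vector by the matrix repeatedly. Both always work.

Higher-order data admit the same two procedures. Let $P_{ijk}$ be the probability of moving to $i$ from the current state $j$ when the earlier state is $k$. The *spacey random walk* of Benson, Gleich, and Lim [2017] draws $k$ at random from its own past. The *power method* repeats the update $x_i\leftarrow\sum_{jk}P_{ijk}x_jx_k$. Any limit of either procedure solves the $z$ eigenvector equation of Li and Ng [2014],
$$x_i=\sum_{jk}P_{ijk}x_jx_k .$$

For a small example, let the states be rock, paper, and scissors. With probability $0.9$ the next state is the winner of $j$ against $k$ (or $j$, if they are equal), and otherwise it is uniformly random. The uniform vector is a $z$ eigenvector. It repels the power method, because the linearization there has eigenvalues $0.9(1\pm \mathrm i/\sqrt3)$. No contraction argument for the power method can tell us whether this walk settles down.

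We show that it does, as does every other positive walk of this size. We also show that the result cannot be extended to any larger size. For positive hypermatrices of order $m$ on $N$ states, the full picture is as follows.

| | $N=2$ | $N=3$ | $N\ge4$ |
|---|---|---|---|
| $m=3$ | always converges | **always converges** | **can diverge** |
| $m\ge4$ | always converges | **can diverge** | **can diverge** |

In every cell marked "can diverge," our example has a globally convergent power method. This refutes the conjecture of Benson et al. [2017, Section 7] that convergence of the power method suffices for convergence of the walk's dynamical system.

The first column is essentially due to Benson et al. [2017]. They also prove convergence for any $N$ when the walk follows the data with probability $\alpha<1/(m-1)$ and otherwise teleports, building on Gleich, Lim, and Yu [2015]. Fasino and Tudisco [2020] give contraction conditions in terms of ergodicity coefficients. These criteria force the eigenvector to be unique, which positivity alone does not do (see their Section 3.1). Benson and Gleich [2019] turn the dynamical system into a general eigenvector solver.

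Our three-state proof uses the Bendixson–Dulac method of finding an area that the flow shrinks. The closest precedents are the absence of limit cycles in planar Lotka–Volterra systems [Hofbauer and Sigmund, 1998] and in planar bimolecular reaction systems [Póta, 1983; Boros and Hofbauer, 2023]. Those arguments weight area by a monomial. The spacey vector field contains a Perron vector and does not in general belong to either class. The new step is a choice among three weights, dictated by a "beats" relation on the states (Section 3.2). The passage from shrinking area to convergence of a random process is an idea of Benaïm and Hirsch [1999]; see also Benaïm [1999, Section 6].

## 2. The process and its dynamical system

Let $P$ be a stochastic hypermatrix of order $m\ge3$ on $N\ge2$ states. Its entries are nonnegative and sum to one over the first index. We call $P$ *positive* if all its entries are positive. For $x$ in the probability simplex $\Delta$, put
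$$M(x)_{ij}=\sum_{k_1,\dots,k_{m-2}}P_{ijk_1\cdots k_{m-2}}\,x_{k_1}\cdots x_{k_{m-2}},\qquad F(x)=M(x)x .$$
The power method is the iteration of $F$. The walk $X(n)$ and its *occupation vector* $w(n)$ are defined by
$$w_i(n)=\frac{1+\#\{1\le s\le n:X(s)=i\}}{n+N},\qquad \Pr(X(n+1)=i\mid\mathcal F_n)=M(w(n))_{i,X(n)},$$
where $X(0)$ is arbitrary and $\mathcal F_n$ is the history up to time $n$. The walk *converges* if $w(n)$ has a limit.

When $P$ is positive, $M(x)$ has a unique stationary distribution $\pi(x)$, which is positive and smooth in $x$. The dynamical system of the walk is
$$\frac{dx}{dt}=\pi(x)-x. \tag{2.1}$$
Its flow $\Phi_t$ maps $\Delta$ into the interior of $\Delta$ for $t>0$. Its equilibria are the fixed points of $F$.

Call a nonempty compact set $L\subset\Delta$ *internally chain transitive* if $\Phi_t(L)=L$ for all $t\ge0$ and the following holds. For all $p,q\in L$ and $\delta,\tau>0$, there are points $p=p_0,\dots,p_r=q$ in $L$, with $r\ge1$, and times $t_i\ge\tau$ such that $\|\Phi_{t_i}(p_{i-1})-p_i\|<\delta$. We call this a $(\delta,\tau)$-chain. Internally chain transitive sets are connected.

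**Theorem 2.1** (Benaïm [1997]; Benaïm and Hirsch [1996]). *Let $P$ be positive. Almost surely, the set of accumulation points of $w(n)$ is internally chain transitive for (2.1). So is the set of accumulation points of any trajectory of (2.1).*

In particular, a limit of the walk must be an equilibrium. Our main result is the following.

**Theorem 2.2.** *Let $N\ge2$ and $m\ge3$.*

1. *Suppose that $N=2$ or $(N,m)=(3,3)$. For every positive $P$, every trajectory of (2.1) converges, and $w(n)$ converges almost surely to a fixed point of $F$.*
2. *For every other pair $(N,m)$ there is a positive $P$ with the following properties. The power method converges geometrically from every point of $\Delta$ to the unique fixed point. Lebesgue-almost every trajectory of (2.1) fails to converge. The walk almost surely fails to converge.*

Section 3 proves part 1, and Section 4 proves part 2.

## 3. Dynamics with three states

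In this section $P$ is a positive $3\times3\times3$ hypermatrix unless we say otherwise. Indices are read modulo 3.

### 3.1. The general three-state model

We encode $P$ by nine vectors in the plane $H=\{u\in\mathbb R^3:u_1+u_2+u_3=0\}$:
$$f_{jk}=P_{\bullet jk}-e_j,\qquad f_j=f_j(x)=\sum_k x_kf_{jk}.$$
For $x\in\Delta$, the vector $f_j$ is the $j$th column of $M(x)-I$. On $H$ we use the alternating form
$$u\wedge v=u_1v_2-u_2v_1=u_2v_3-u_3v_2=u_3v_1-u_1v_3 .$$
Each $f_{jk}$ lies in the interior of the cone $K_j=\{u\in H:u_i\ge0\text{ for }i\ne j\}$. For $u\in K_1$ and $v\in K_2$ we have $u\wedge v=u_2v_3+u_3v_1+u_3v_3$. Shifting indices gives the sign rule
$$u\in K_j,\ v\in K_{j+1}\quad\Longrightarrow\quad u\wedge v\ge0, \tag{3.1}$$
with strict inequality for interior vectors.

Define
$$T_1=f_2\wedge f_3,\qquad T_2=f_3\wedge f_1,\qquad T_3=f_1\wedge f_2,\qquad \sigma=T_1+T_2+T_3 .$$
By (3.1), these are quadratic forms on $\mathbb R^3$ with positive coefficients. Cramer's rule gives
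$$T_1f_1+T_2f_2+T_3f_3=0, \tag{3.2}$$
so $\pi=T/\sigma$ on $\Delta$.

**Lemma 3.1.** *Let $D$ be a homogeneous quartic that is positive on the open orthant, and put*
$$E=\sum_iT_i\,\partial_i\log D-\sum_i\partial_iT_i .$$
*On the interior of $\Delta$, the planar vector field $(\sigma/D)(\pi(x)-x)$ has divergence $-E/D$.*

*Proof.* Let $S=x_1+x_2+x_3$ and $Y=T-(\sigma/S)x$. The field in the statement is $Y/D$. Since $Y$ is tangent to every plane on which $S$ is constant, we may compute the divergence in $\mathbb R^3$. Euler's identity gives, at $S=1$,
$$\operatorname{div}Y=\sum_i\partial_iT_i-4\sigma,\qquad Y\cdot\nabla\log D=\sum_iT_i\,\partial_i\log D-4\sigma .$$
Subtract and divide by $D$. ∎

### 3.2. Existence of a shrinking area

Say that state $i$ *beats* state $j\neq i$ if
$$P_{iij}+P_{iji}>1 .$$
In words, when $i$ and $j$ meet in a random order, the next state is $i$ more than half of the time. Two states cannot beat each other.

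The vector $g_{ij}=f_{ij}+f_{ji}$ always has a positive coordinate at the third state. Its $i$th coordinate is positive exactly when $i$ beats $j$. Hence
$$i\text{ beats }j\quad\Longrightarrow\quad g_{ij}=g_{ji}\in K_j. \tag{3.3}$$

Write $r_{jk}=1-P_{jjk}>0$. The $j$th coordinate of $f_{jk}$ is $-r_{jk}$, and its other two coordinates lie in $[0,r_{jk}]$.

Either some pair of states has no winner, or the relation is a tournament on three vertices. After relabeling the states, we are therefore in one of the following cases, and we choose $D$ accordingly.

| Case | Relation | Quartic $D$ |
|---|---|---|
| Tie | neither of 1 and 3 beats the other | $x_1x_3\,T_2(x)$ |
| Winner | 1 beats 2 and 3 | $x_1^2x_2x_3$ |
| Cycle | 2 beats 1, 3 beats 2, 1 beats 3 | $x_1x_2x_3\left(\dfrac{x_1}{r_{32}}+\dfrac{x_2}{r_{13}}+\dfrac{x_3}{r_{21}}\right)$ |

**Theorem 3.2.** *For every positive $3\times3\times3$ hypermatrix, this choice gives $E>0$ on the open orthant. Thus (2.1) strictly shrinks area weighted by $\sigma/D$ in the interior of $\Delta$.*

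*Proof.* **Tie.** The terms $\partial_2T_2$ cancel in $E$, leaving
$$E=\frac{T_1}{x_1}+\frac{T_3}{x_3}+\frac{T_1\,\partial_1T_2+T_3\,\partial_3T_2}{T_2}-\partial_1T_1-\partial_3T_3. \tag{3.4}$$
The first and third coordinates of $g_{13}$ are nonpositive. We can therefore write
$$f_{13}+f_{31}=y+y',\qquad y=c\,(e_2-e_1),\quad y'=c'(e_2-e_3),\qquad c,c'\ge0 .$$
For $u\in H$ we have $y\wedge u=cu_3$ and $u\wedge y'=c'u_1$. Consequently
$$y\wedge u\ge0\ \text{ on }K_1\cup K_2,\qquad u\wedge y'\ge0\ \text{ on }K_2\cup K_3. \tag{3.5}$$

Set $z=f_{31}-y=y'-f_{13}$. By (3.1) and (3.5),
$$\begin{aligned}
\partial_1T_2&=f_{31}\wedge f_1+f_3\wedge f_{11}>f_{31}\wedge f_1\ge z\wedge f_1,\\
\partial_3T_2&=f_{33}\wedge f_1+f_3\wedge f_{13}>f_3\wedge f_{13}\ge z\wedge f_3 .
\end{aligned}$$
The same vector $z$ appears in both bounds, so (3.2) removes the denominator in (3.4):
$$\frac{T_1\,\partial_1T_2+T_3\,\partial_3T_2}{T_2}>\frac{z\wedge(T_1f_1+T_3f_3)}{T_2}=f_2\wedge z .$$
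Next, substitute $\partial_1T_1=f_{21}\wedge f_3+f_2\wedge f_{31}$ and $\partial_3T_3=f_{13}\wedge f_2+f_1\wedge f_{23}$. This gives
$$E>\Big(\frac{T_1}{x_1}-f_{21}\wedge f_3\Big)+\Big(\frac{T_3}{x_3}-f_1\wedge f_{23}\Big)+f_2\wedge(z-f_{31}+f_{13}). \tag{3.6}$$

Write $f_2=x_1f_{21}+u$, where $u=x_2f_{22}+x_3f_{23}\in K_2$. By (3.1), the two brackets in (3.6) are
$$\frac{u\wedge f_3}{x_1}\ge u\wedge f_{31}\qquad\text{and}\qquad\frac{f_1\wedge(x_1f_{21}+x_2f_{22})}{x_3}\ge x_1\,f_{13}\wedge f_{21}.$$
Since $z-f_{31}+f_{13}=y'-f_{31}=f_{13}-y$, the last term of (3.6) equals
$$u\wedge(y'-f_{31})+x_1\,f_{21}\wedge(f_{13}-y).$$
Adding the three contributions and using (3.5), we obtain
$$E>u\wedge y'+x_1\,y\wedge f_{21}\ge0 .$$

**A reduction for the other two cases.** In both, $D=x_1x_2x_3\,\ell(x)$ with $\ell(x)=\sum_i\lambda_ix_i$ and $\lambda_i\ge0$. Let $b_i$ be the coefficient of $x_i^2$ in $T_i$, so that
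$$b_1=f_{21}\wedge f_{31},\qquad b_2=f_{32}\wedge f_{12},\qquad b_3=f_{13}\wedge f_{23}.$$
We have $T_i/x_i-\partial_iT_i=(T_i|_{x_i=0})/x_i-b_ix_i>-b_ix_i$. Therefore $E>\Psi/\ell$, where
$$\Psi(x)=\sum_i\lambda_iT_i(x)-\ell(x)\sum_ib_ix_i .$$
It suffices to show that the quadratic form $\Psi$ has nonnegative coefficients.

The coefficient of $x_i^2$ is $\sum_{j\ne i}\lambda_jT_j(e_i)\ge0$. The coefficient of $x_1x_2$ is
$$\begin{aligned}
\Psi_{12}={}&\lambda_1(f_{21}\wedge f_{32}+f_{22}\wedge f_{31}-b_2)+\lambda_2(f_{31}\wedge f_{12}+f_{32}\wedge f_{11}-b_1)\\
&+\lambda_3(f_{12}\wedge f_{21}+f_{11}\wedge f_{22}).
\end{aligned}$$
The terms containing $f_{11}$ or $f_{22}$ are nonnegative by (3.1). Discarding them, and then shifting indices, gives
$$\begin{aligned}
\Psi_{12}&\ge\lambda_1\,g_{12}\wedge f_{32}+\lambda_2\,f_{31}\wedge g_{12}+\lambda_3\,f_{12}\wedge f_{21},\\
\Psi_{23}&\ge\lambda_2\,g_{23}\wedge f_{13}+\lambda_3\,f_{12}\wedge g_{23}+\lambda_1\,f_{23}\wedge f_{32},\\
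\Psi_{31}&\ge\lambda_3\,g_{31}\wedge f_{21}+\lambda_1\,f_{23}\wedge g_{31}+\lambda_2\,f_{31}\wedge f_{13}.
\end{aligned}\tag{3.7}$$

**Winner.** Here $\lambda=(1,0,0)$. By (3.3), $g_{12}\in K_2$ and $g_{31}\in K_3$. All three bounds in (3.7) are then nonnegative by (3.1).

**Cycle.** Here $\lambda=(1/r_{32},1/r_{13},1/r_{21})$. The hypotheses and the formula for $\lambda$ are invariant under shifting indices, so we only need to treat $\Psi_{12}$. Put $g=g_{12}$, which lies in $K_1$ by (3.3). Since $f_{12}\wedge f_{21}=g\wedge f_{21}$, the first bound in (3.7) reads
$$\Psi_{12}\ge v\wedge g=v_2g_3-v_3g_2,\qquad v=\lambda_2f_{31}-\lambda_1f_{32}-\lambda_3f_{21}.$$
The coordinates $g_2$ and $g_3$ are nonnegative, and
$$v_2\ge-\lambda_1r_{32}+\lambda_3r_{21}=0,\qquad -v_3\ge\lambda_2r_{31}-\lambda_1r_{32}=\frac{r_{31}}{r_{13}}-1 .$$
Because 1 beats 3, we have $r_{31}\ge P_{131}>1-P_{113}=r_{13}$. Hence $-v_3\ge0$ and $\Psi_{12}\ge0$. ∎

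### 3.3. Convergence of the walk

Shrinking area excludes periodic orbits. For the random process we must also exclude chains that return by means of small jumps.

**Lemma 3.3.** *Every internally chain transitive set consists of equilibria.*

*Proof.* Let $L$ be such a set, and let $\Lambda=\bigcap_{t\ge0}\Phi_t(\Delta)$. Then $\Lambda$ is a compact subset of the interior of $\Delta$, it contains $L$, and $\Phi_t(\Lambda)=\Lambda$. Liouville's formula and Lemma 3.1 give
$$0=\frac{d}{dt}\int_{\Phi_t(\Lambda)}\frac{\sigma}{D}=-\int_\Lambda\frac ED .$$
By Theorem 3.2, $\Lambda$ has zero area.

Each $\Phi_t(\Delta)$ is a closed topological disc, so its complement in the plane is connected. The complement of $\Lambda$ is the increasing union of these complements and is also connected. We use a classical fact [Eilenberg, 1936]: on a compact plane set with connected complement, every continuous map to $\mathbb R/\mathbb Z$ lifts to a continuous map to $\mathbb R$.

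Suppose $p\in L$ is not an equilibrium. Choose a flow box $B$ centered at $p$, whose horizontal coordinate $s\in[-\tau,\tau]$ is time along the flow. The set $\Lambda\cap B$ is a union of full horizontal segments and has zero area. We may therefore trim $B$ so that its top and bottom sides miss $\Lambda$.

Define a map $\Lambda\to\mathbb R/\mathbb Z$ to be $(s+\tau)/(2\tau)$ in $B$ and $0$ elsewhere. It is continuous. Let $V$ be a lift with $V(p)=1/2$. Then $V$ is nondecreasing along orbits, and
$$V(q)>0\quad\Longrightarrow\quad V(\Phi_t(q))\ge1\ \text{ for all }t\ge2\tau .$$
Indeed, if $0<V(q)<1$, then $q$ is in the box and reaches its end within time $2\tau$.

Choose $\delta$ so that $V$ changes by less than $1/4$ over distances less than $\delta$. In a $(\delta,2\tau)$-chain from $p$, every later point has $V>3/4$, by induction. No such chain returns to $p$, a contradiction. ∎

**Lemma 3.4.** *There are at most four equilibria.*

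*Proof.* The equilibria are the zeros in $\Delta$ of $Q(x)=\sum_{jk}x_jx_kf_{jk}$. As $Q$ takes values in $H$, they are the common zeros of the quadratic forms $Q_1$ and $Q_2$. None is on the boundary, because $Q_i>0$ on the side $x_i=0$.

The two forms are linearly independent: both are positive at $e_3$, while $Q_1(e_1)<0<Q_2(e_1)$. If they are coprime, Bézout's theorem gives the claim. Otherwise they share a real linear factor. Its zero line misses the boundary of $\Delta$, and hence misses $\Delta$. The two remaining linear factors vanish together at only one projective point. ∎

*Proof of Theorem 2.2, part 1.* Let $L$ be the set of accumulation points of the walk or of a trajectory. For $(N,m)=(3,3)$, Theorem 2.1 and Lemmas 3.3 and 3.4 show that $L$ is a connected subset of a finite set of equilibria. It is therefore a single equilibrium.

For $N=2$ and any $m$, identify $\Delta$ with $[0,1]$. The equilibria are the roots of a polynomial that is nonzero at $0$, so there are finitely many. Suppose the flow moves a point $p$ to the right. Then $\Phi_t(q)\ge\Phi_1(p)>p$ for all $q\ge p$ and $t\ge1$, so no $(\delta,1)$-chain with small $\delta$ returns to $p$. The same holds for motion to the left. Again $L$ is a single equilibrium. ∎

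**Corollary 3.5.** *Let $P$ be any stochastic $3\times3\times3$ hypermatrix and $v$ a positive probability vector. The spacey random surfer with transitions $\alpha P_{ijk}+(1-\alpha)v_i$ converges almost surely for every $0\le\alpha<1$.*

**Remark 3.6.** Positivity cannot be replaced by Property B of Benson et al. [2017], which asks that $M(x)$ have a unique stationary distribution for interior $x$. Let state 3 always move to 1. Let states 1 and 2 swap when the remembered state is 3 and stay put otherwise. Then $\pi(x)=(1/2,1/2,0)$ for interior $x$, and every interior trajectory converges.

Started at 1, however, the walk never visits 3, so it swaps at step $n$ independently with probability $1/(n+3)$. Consider the event that $[n,32n]$ contains exactly one swap and that this swap falls in $[4n,8n]$. Its probability is bounded below. On this event, one state has share at least $3/4-o(1)$ at time $4n$, and the other does at time $32n$. The events for $n=33^r$ are independent, so infinitely many occur and the walk almost surely diverges.

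Thus the passage from the dynamical system to the walk in Section 5.1 of that paper needs more than Property B. We use it only for positive hypermatrices.

## 4. Dynamics with more states or more history: the power method

### 4.1. Intuition

The two procedures are linked by the identity
$$(I-M(x))(\pi(x)-x)=F(x)-x. \tag{4.1}$$
So the velocity of the dynamical system is the power method's step, transformed by the inverse of $I-M(x)$ on vectors with sum zero. If the chain $M(x)$ circulates, this transformation rotates vectors, and it can turn an inward spiral into an outward one.

We therefore want a circulation that the spiraling coordinates of the power method cannot see. With four states we can use the flux $x_jx_{j+2}$, which is the same on opposite edges of a square. With three states and one more remembered state we can use the flux $x_jx_{j+1}x_{j+2}$, which is the same on all edges of a triangle.

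### 4.2. Two examples

Label the states by $\mathbb Z/N\mathbb Z$, let $x^*$ be the uniform vector, and let $\varepsilon=1/20$. With probability $1-\alpha$ the walker jumps to a uniformly random state, which makes $P$ positive. Otherwise a walker at $j$ follows the rule below.

* **Example A** ($N=4$, $m=3$, $\alpha=49/50$). It remembers a state $k$. If $k=j+2$, it moves to $j-1$. If $k=j+1$, it moves to $j+1$ with probability $\varepsilon$. In all other cases it stays.
* **Example B** ($N=3$, $m=4$, $\alpha=99/100$). It remembers states $k$ and $l$. If $(k,l)=(j+2,j+1)$, it moves to $j-1$. If $k=j+1$, it moves to $j+1$ with probability $\varepsilon$. In all other cases it stays.

In both examples $F=\alpha G+(1-\alpha)x^*$, where
$$G(x)=x+\sum_j\phi_j(x)(e_{j-1}-e_j)+\varepsilon\sum_jx_jx_{j+1}(e_{j+1}-e_j).$$
Here $\phi_j=x_jx_{j+2}$ in Example A and $\phi_j=x_0x_1x_2$ in Example B.

**Proposition 4.1.** *In both examples, the power method converges geometrically to $x^*$ from every point of $\Delta$.*

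*Proof.* For Example A, use the coordinates $p=x_0-x_2$, $q=x_1-x_3$, and $s=x_0-x_1+x_2-x_3$. In these coordinates $x^*$ is the origin, and $G$ is
$$(p,q,s)\mapsto\Big(p-\tfrac\varepsilon2q(1+s),\ \ q+\tfrac\varepsilon2p(1-s),\ \ p^2-q^2-2\varepsilon pq\Big). \tag{4.2}$$
Let $r^2=p^2+q^2$ and $V=r^2+\varepsilon s^2/3$. Using $|s|\le1$ and the Cauchy–Schwarz inequality,
$$V(G(x))\le r^2-2\varepsilon pqs+\varepsilon^2r^2+\tfrac\varepsilon3(1+\varepsilon^2)r^4 .$$
Since $|p|+|q|\le1$, we have $r\le1$ and $p^2q^2\le r^2/8$. Thus
$$2|pqs|\le \tfrac13s^2+3p^2q^2\le \tfrac13s^2+\tfrac38r^2,$$
and so
$$V(G(x))\le V(x)+\Big(\tfrac38\varepsilon+\varepsilon^2+\tfrac\varepsilon3(1+\varepsilon^2)\Big)r^2\le1.04\,V(x).$$
It follows that $V(F(x))=\alpha^2V(G(x))\le0.999\,V(x)$.

For Example B the first sum in $G$ vanishes, so
$$G(x)_j=x_j\big(1+\varepsilon(x_{j-1}-x_{j+1})\big). \tag{4.3}$$
After one step of the power method, every coordinate is at least $1/300$. Let $V(x)=-\sum_j\log(3x_j)$. Pinsker's inequality gives
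$$V(x)\ge\tfrac32\|x-x^*\|_1^2\ge3\|x-x^*\|_2^2=\sum_j(x_{j-1}-x_{j+1})^2 .$$
The differences $x_{j-1}-x_{j+1}$ sum to zero, and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. Hence $V(G(x))\le(1+\varepsilon^2)V(x)$. As $V$ is convex and $V(x^*)=0$, we get $V(F(x))\le\alpha(1+\varepsilon^2)V(x)\le0.993\,V(x)$. ∎

In particular, $x^*$ is the only equilibrium of (2.1).

### 4.3. Divergence of the dynamical system

Let $\omega=e^{2\pi\mathrm i/N}$, $\zeta(x)=\sum_j\omega^jx_j$, and $h(x)=\zeta(\pi(x)-x)$. Along (2.1) we have $d\zeta/dt=h$.

**Proposition 4.2.** *In both examples there is a complex number $\mu$ with $\operatorname{Re}\mu>0$ such that, on $\Delta$,*
$$h(x)=\mu\,\zeta(x)+O\big(|\zeta(x)|\,\|x-x^*\|\big). \tag{4.4}$$
*No trajectory with $\zeta(x(0))\ne0$ converges.*

*Proof.* The transition rules give $\zeta(M(x^*)e_j)=a\,\omega^j$, where
$$a=\alpha\Big(1+\kappa(\omega^{-1}-1)+\frac\varepsilon N(\omega-1)\Big),$$
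with $\kappa=1/4$ in Example A and $\kappa=1/9$ in Example B. By (4.2) and (4.3), the derivative of $\zeta\circ F$ at $x^*$ along $\Delta$ is $\lambda\zeta$, where
$$\lambda=\alpha\Big(1+\frac\varepsilon N(\omega-\omega^{-1})\Big).$$
Differentiating (4.1) at $x^*$ shows that the derivative of $h$ is $\mu\zeta$, with $\mu=(\lambda-1)/(1-a)$. Explicitly,
$$\mu_A=\frac{-\frac1{49}+\frac{1}{40}\mathrm i}{\frac1{49}+\frac{21}{80}+\frac{19}{80}\mathrm i},\qquad
\mu_B=\frac{-\frac1{99}+\frac{1}{20\sqrt3}\mathrm i}{\frac1{99}+\frac{23}{120}+\frac{17\sqrt3}{360}\mathrm i}.$$
Both have positive real part, because
$$\tfrac{19}{3200}>0.0059>\tfrac1{49}\big(\tfrac1{49}+\tfrac{21}{80}\big),\qquad \tfrac{17}{7200}>0.0023>\tfrac1{99}\big(\tfrac1{99}+\tfrac{23}{120}\big).$$

In Example A, let $\bar x$ be the average of $x$ and its image under the shift $j\mapsto j+2$. This shift preserves $P$ and $\bar x$, so it preserves $\pi(\bar x)$. In Example B, let $\bar x=x^*$. In both cases $h(\bar x)=\zeta(\bar x)=0$ and $\|x-\bar x\|=O(|\zeta(x)|)$. On the segment from $\bar x$ to $x$, the derivative of $h-\mu\zeta$ is $O(\|x-x^*\|)$. This proves (4.4).

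By (4.4), $|h|\le C|\zeta|$, so $\zeta$ never vanishes on a trajectory with $\zeta(x(0))\ne0$. Near $x^*$, the quantity $|\zeta|$ is increasing. Such a trajectory cannot converge to $x^*$, and there is no other possible limit. ∎

### 4.4. Divergence of the walk

It remains to show that the walk cannot reach $x^*$ by chance. That noise avoids unstable points is a principle of Pemantle [1990]. We give a direct proof for our examples, removing the dependence on the current state by the standard Poisson equation method [Benveniste, Métivier, and Priouret, 1990].

**Proposition 4.3.** *In both examples, $w(n)$ almost surely fails to converge. This remains true if the initial count of one at each state is replaced by arbitrary positive counts.*

*Proof.* By Theorem 2.1, it suffices to exclude convergence to $x^*$. We have
$$w(n+1)-w(n)=\gamma_n(e_{X(n+1)}-w(n)),\qquad\gamma_n=\frac1{n+N_0+1},$$
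where $N_0$ is the total initial count. Define
$$u(x,j)=\sum_{r\ge0}\zeta\big(M(x)^re_j-\pi(x)\big),\qquad \tilde u(x,j)=\sum_iM(x)_{ij}\,u(x,i).$$
These functions are smooth in $x$ because $M(x)$ is positive. They satisfy $u(x,j)-\tilde u(x,j)=\omega^j-\zeta(\pi(x))$. Put
$$\xi_n=\zeta(w(n))+\gamma_n\tilde u(w(n),X(n)),\qquad \eta_{n+1}=u(w(n),X(n+1))-\tilde u(w(n),X(n)).$$
The $\eta_n$ are bounded martingale differences, and substitution gives
$$\xi_{n+1}=\xi_n+\gamma_n\big(h(w(n))+\eta_{n+1}\big)+O(n^{-2}). \tag{4.5}$$
All constants in this proof are deterministic.

The numbers $u(x^*,j)=\omega^j/(1-a)$ are not collinear, and all transition probabilities are bounded below. We can therefore choose a neighborhood $U$ of $x^*$ with two properties:

* $|h-\mu\zeta|\le(\operatorname{Re}\mu)|\zeta|$ on $U$.
* When $w(n)\in U$, the conditional variance of $\operatorname{Re}(\bar\theta\eta_{n+1})$ is bounded below, uniformly over $|\theta|=1$.

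Let $\theta_n=\xi_n/|\xi_n|$, or $\theta_n=1$ if $\xi_n=0$. If $w(n)\in U$, set $d_{n+1}=\operatorname{Re}(\bar\theta_n\eta_{n+1})$. Otherwise let $d_{n+1}$ be the indicator of $X(n+1)=0$ minus its conditional mean. The $d_n$ are bounded martingale differences whose conditional variances are bounded below.

Since $\xi_n-\zeta(w(n))=O(1/n)$, the first property gives $\operatorname{Re}(\bar\theta_nh(w(n)))\ge-O(1/n)$ when $w(n)\in U$. In that case, by (4.5),
$$|\xi_{n+1}|\ge\operatorname{Re}(\bar\theta_n\xi_{n+1})\ge|\xi_n|+\gamma_nd_{n+1}-O(n^{-2}).$$
Fix $n_0$, and let $A$ be the event that $w(n)\to x^*$ and $w(n)\in U$ for all $n\ge n_0$. On $A$ we have $\xi_n\to0$. Summing the last inequality gives
$$Z_n:=\sqrt n\sum_{k\ge n}\gamma_kd_{k+1}\le \frac C{\sqrt n}\qquad\text{on }A,\text{ for all }n\ge n_0. \tag{4.6}$$

Conditionally on $\mathcal F_n$, the variable $Z_n$ has mean zero and second moment bounded below. Its fourth moment is bounded above, by Burkholder's inequality. Hölder's inequality then bounds $\mathbb E[Z_n^+\mid\mathcal F_n]=\frac12\mathbb E[|Z_n|\mid\mathcal F_n]$ from below. By the Paley–Zygmund inequality, there is $c>0$ such that $\Pr(Z_n>c\mid\mathcal F_n)\ge c$ for all $n\geq 1$.

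Together with (4.6), this gives $\Pr(A\mid\mathcal F_n)\le1-c$ for large $n$. Lévy's zero–one law implies $\Pr(A)=0$. Taking the union over $n_0$ finishes the proof. ∎

### 4.5. Generalizations

*Proof of Theorem 2.2, part 2.* Propositions 4.1–4.3 cover $(N,m)=(4,3)$ and $(3,4)$, since $\{\zeta=0\}$ has measure zero. Every remaining size is at least as large as one of these in both parameters.

To increase $m$, let the walker ignore the additional remembered states. This leaves $M(x)$ unchanged.

To increase $N$, split one state into several copies that behave identically, and enter each copy with equal probability. Summing coordinates over the copies recovers the original power method and dynamical system. It also recovers the original walk, with different initial counts. After one step, the power method gives the copies equal weight, so it still converges geometrically. The two divergence statements pass from the summed vector to the full vector. ∎

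## 5. Symmetric hypermatrices

Call $P$ *history-symmetric* if it is invariant under permutations of its last $m-1$ indices. The population genetics model of Benson et al. [2017] has this symmetry. Averaging any $P$ over these permutations preserves $F$, but it usually changes the walk.

For such hypermatrices, a form of the conjecture holds in every size. Apply the power method to sets, taking a convex hull at each step:
$$C_0=\Delta,\qquad C_{k+1}=\operatorname{conv}F(C_k).$$

**Theorem 5.1.** *Let $P$ be history-symmetric, not necessarily positive. Almost surely,*
$$w(n)=\frac1{m-1}F(w(n))+\frac{m-2}{m-1}\cdot\frac1n\sum_{k=1}^nF(w(k))+o(1), \tag{5.1}$$
*and every accumulation point of $w(n)$ lies in $\bigcap_kC_k$. In particular, if the sets $C_k$ shrink to a point, the walk converges to that point almost surely.*

*Proof.* By symmetry, the derivative of $F$ at $x$ is $(m-1)M(x)$. Also,
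$$w(n)-w(n-1)=\frac{e_{X(n)}-w(n)}{n+N-1}.$$
Write $F_n=F(w(n))$. A Taylor expansion at $w(n)$ gives
$$(n+N)F_n-(n+N-1)F_{n-1}=(m-1)M(w(n))e_{X(n)}-(m-2)F_n+O(1/n).$$
Here $M(w(n))e_{X(n)}=\mathbb E[e_{X(n+1)}\mid\mathcal F_n]$. Summing, dividing by $n$, and applying the strong law for bounded martingale differences yields (5.1).

Let $L$ be the set of accumulation points. The distance from $F_n$ to $F(L)$ tends to zero, so (5.1) gives $L\subset\operatorname{conv}F(L)$. By induction, $L\subset C_k$ for every $k$. ∎

The functions $V$ in Proposition 4.1 are convex and bounded on $C_1$, and $F$ contracts them by a fixed factor. Hence $\max_{C_k}V\to0$ in both examples, and the sets $C_k$ shrink to $x^*$.

**Observation 5.2.** *Example A and its symmetrization have identical power iterates. The first walk almost surely diverges, and the second almost surely converges. Convergence of the walk is therefore not determined by the map $F$.*

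## 6. Discussion

Among positive spacey random walks, convergence is automatic exactly for two states and for the $3\times3\times3$ case. These are also exactly the sizes in which the power method conjecture holds for all positive hypermatrices. In those sizes its hypothesis is unnecessary, and in all others it is insufficient.

This matters when a tensor eigenvector is interpreted as a long-run fraction of time. Already on four states, an eigenvector can be positive, unique, and globally attracting for the power method, while the walk has probability zero of converging to it. Theorem 5.1 gives one remedy: symmetrize the data and certify the power method with a contracting convex function.

We leave two questions open. The first is which zero patterns can be allowed in the three-state theorem, given that Property B is not enough. The second is whether the convex hulls in Theorem 5.1 are needed for history-symmetric hypermatrices of order three.
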